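\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\tip}{\mathrm{tip}}
\newcommand{\wt}{\widetilde}

\title{BagCover: The Optimal Certified Radius against Bounded Backdoor Attacks for VC Classes with a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{backdoor} attacker edits $r$ of the $n$ training examples as well as the test input.
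Certified defenses such as BagFlip assume that each edit changes at most $s$ features.
We determine how much this assumption is worth for binary classification on finite input spaces, when the attacker leaves labels intact.
If a class of VC dimension $v$ fits the data with margin $\Gamma\ge 4s$, our deterministic defense BagCover has certified error $O(\frac vn(1+\frac{rs}{\Gamma}))$, whereas earlier bounds for general VC classes grow as $vr/n$.
When $\Gamma/s\le v-2$, this rate is optimal up to a constant factor, in the worst case over classes and numbers of features.
For $\ell_p$ perturbations with $1\le p\le 2$, both bounds hold with $(\Gamma/s)^p$ in place of $\Gamma/s$.
BagCover takes exponential time.
For feature flipping with $\Gamma\ge 8s$, a second deterministic defense loses only a logarithmic factor, has a closed-form certificate, and makes at most $n$ calls per prediction to an exact loss-minimization oracle.
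\end{abstract}

\section{Introduction}

An attacker with access to the training data can steer individual predictions of a learned model.
Certified defenses respond with a proof that a prediction survives every attack on up to $r$ training examples.
The largest such $r$ is the \emph{certified radius}.

Take a malware detector as an example.
An attacker plants a short signature in some benign training programs and later adds it to a piece of malware.
The signature changes a few features, while turning a benign program into one that really looks malicious would change many.
Plain bagging~\cite{jia,dpa} ignores this gap and writes off every model that has seen a poisoned example.
Zhang, Albarghouthi and D'Antoni~\cite{bagflip} designed BagFlip to exploit it, by limiting the attacker to $s$ features per example.
In their experiments, BagFlip certifies larger radii than bagging for small $s$, and the advantage fades as $s$ grows.
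These results raise a question about the threat model itself: \emph{how large a radius can any defense certify when each edit is small?}

A satisfying answer has three parts: (1) a defense with \textbf{guaranteed certified accuracy} for every hypothesis class, (2) a \textbf{matching lower bound} for all defenses, and (3) a \textbf{deterministic certificate} that can be computed with a training oracle.

This paper gives such an answer for binary classification on finite input spaces, against attacks that do not change labels.
Suppose a class of VC dimension $v$ contains a hypothesis that stays correct within distance $\Gamma$ of every data point.
Let $L=\Gamma/s$ for feature flipping and $L=(\Gamma/s)^p$ for $\ell_p$ perturbations, $1\le p\le2$.
For $\Gamma\ge4s$ and $L\le v-2$, the best achievable certified error, in the worst case over classes and input dimensions, is
\begin{align}
\Theta\Big(\min\Big\{1,\ \frac vn\Big(1+\frac rL\Big)\Big\}\Big). \label{eq:main}
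\end{align}
In other words, $L$ small edits do as much harm as one arbitrary poisoned example, up to a constant factor.

The defense attaining Eq~\ref{eq:main}, BagCover, makes each bag withstand $\lfloor L\rfloor$ poisoned examples (Section~\ref{sec:bagcover}).
Its analysis must overcome one main difficulty.
VC dimension limits the labelings of a \emph{fixed} set of inputs, but our attacker moves the inputs.
We turn an optimal attack into a reversible Markov chain on datasets.
We then show, one time scale at a time, that a fast chain would produce too many labelings before its inputs drift away (Section~\ref{sec:precise}).
Finally, we present BagGap, which flips labels in each bag and compares optimal training losses.
For feature flipping with $\Gamma\ge8s$, it comes within a logarithmic factor of Eq~\ref{eq:main} using at most $n$ oracle calls per prediction (Section~\ref{sec:efficient}).

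\section{Related Work}

Some defenses exploit small edits but do not guarantee that their certificates are useful.
BagFlip~\cite{bagflip} handles feature flipping, RAB~\cite{rab} handles $\ell_2$ perturbations, and recent frameworks treat more general noise and threat models~\cite{saxena,rose}.
They convert a confident vote under noise into a radius, and whether the vote is confident is left to experiment.
PECAN~\cite{pecan} gives deterministic backdoor certificates, but each poisoned example can cost it a whole vote.

Some results guarantee accuracy for every VC class but do not exploit small edits.
Following Gao et al.~\cite{gao} and Blum et al.~\cite{blum}, Hanneke et al.~\cite{hanneke22} proved that the optimal realizable error against $r\ge1$ arbitrary replacements is of order $vr/n$.
Chornomaz et al.~\cite{chornomaz} treat the agnostic case.
When only the test input is perturbed, the optimal realizable error is of order $v/n$~\cite{montasser26,hanneke26}.
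Voting over disjoint bags combines these results into a backdoor bound of $O(v(1+r)/n)$.
This is the best earlier bound we know for general VC classes, and we improve its dependence on $r$ by the factor $L$.
Wang et al.~\cite{wang} study small perturbations of the training data for gradient methods, with an attacker who does not target a test point.
Comparing against a hypothesis with a larger margin, as we do, follows the tolerant model of Ashtiani et al.~\cite{ashtiani}.

Other work supplies our tools.
Our conflict graph extends the one-inclusion graph~\cite{hlw} and its version for test-time attacks~\cite{mhs}, in both of which the training inputs stay fixed.
The exponent $p$ comes from Ball's notion of Markov type~\cite{ball,npss}.
Our lower bound uses the embedding of mod-2 covers of high-girth graphs into the cube~\cite{ags,ostrovskii}.
Predicting from differences of optimal losses is known in online learning~\cite{cbs,rss}, and learning from the values of optimal losses is studied in~\cite{dg}.

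\section{Problem Definition}\label{sec:def}

Inputs lie in a finite metric space $(\X,\dist)$ and labels lie in $\{0,1\}$.
As in~\cite{bagflip}, a defense $A$ maps a dataset $D$ of $n$ examples and a test input $x$ to a prediction $A(D,x)$.

\textbf{Threat model.}
Fix $s>0$.
The set $S_r(D)$ consists of the datasets obtained from $D$ by moving at most $r$ inputs, each by distance at most $s$, and keeping all labels.
The attacker may also move the test input by at most $s$.
The \emph{certified error} of $A$ on a distribution $P$ is
\[
\err_{n,r}(A,P)=\Pr_{D\sim P^n,\ (x,y)\sim P}\Big(\exists\, \wt D\in S_r(D),\ \exists\, \wt x \text{ with } \dist(x,\wt x)\le s:\ A(\wt D,\wt x)\ne y\Big).
\]
Thus $1-\err_{n,r}(A,P)$ is the expected certified accuracy at radius $r$ under an exact certifier.
Upper bounds on it also apply to \emph{trigger-less} attacks, where $\wt x=x$.

\textbf{Perturbation metrics.}
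We consider two settings, each with an exponent $p$.
\begin{itemize}
\item[(i)] The metric is arbitrary and $p=1$. The main case is \textbf{feature flipping}, the perturbation $\textsc{f}_s$ of~\cite{bagflip}, where $\X=\{0,\dots,K\}^d$, $\dist(x,x')=\|x-x'\|_0$, and $s$ is an integer.
\item[(ii)] $\X$ is a finite subset of $\mathbb{R}^d$ and $\dist(x,x')=\|x-x'\|_p$ with $1\le p\le2$.
\end{itemize}

\textbf{Margin.}
Let $\HH\subseteq\{0,1\}^{\X}$ be a nonempty class of VC dimension at most $v$, where $v\ge1$ is an integer.
A hypothesis $h$ has \emph{margin $\Gamma$ at $(x,y)$} if $h(x')=y$ for all $x'\in\X$ with $\dist(x,x')\le\Gamma$.
We write
\[
\alpha(P)=\min_{h\in\HH}\Pr_{(x,y)\sim P}\big(h\text{ does not have margin }\Gamma\text{ at }(x,y)\big),\qquad L=(\Gamma/s)^p.
\]
Some margin is inherent in the problem, since even a certificate of radius $0$ says that the learned model has margin $s$ at the test input.
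Our defenses know $\HH,\Gamma,s,r$, but neither $P$ nor $\alpha(P)$.

\section{BagCover: Bagging with Conflict Covers}\label{sec:bagcover}

BagCover splits the data into $B=4\lfloor r/(\lfloor L\rfloor+1)\rfloor+1$ disjoint bags of size $k=\lfloor n/B\rfloor$, by position, and returns the majority of their votes.
The new ingredient is the rule by which a bag votes.

\textbf{Conflicts.}
Let $m=k+1$.
A \emph{configuration} is a tuple $Z=((x_1,y_1),\dots,(x_m,y_m))$ of examples.
It stands for a clean bag together with a test example.
Let $o(Z)$ be the minimum, over $h\in\HH$, of the number of indices at which $h$ does not have margin $\Gamma$.
Two configurations $Z,Z'$ form a \emph{conflict of color $i$} if their labels differ exactly at index $i$ and
\begin{align}
\dist(x_i,x_i')\le2s,\qquad \sum_{j=1}^m\dist(x_j,x_j')^p\le12\,\Gamma^p. \label{eq:conflict}
\end{align}
We say that $Z$ \emph{explains} an observed bag and test input if they can be obtained from $Z$ by moving $x_m$ and at most $\lfloor L\rfloor$ other inputs, each by at most $s$, and hiding $y_m$.
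If $L\ge1$, two explanations that disagree on $y_m$ form a conflict of color $m$, because $(2\lfloor L\rfloor+1)(2s)^p\le12\Gamma^p$.

\begin{example}
Take feature flipping with $s=k=1$.
The configurations $((000,0),(100,1))$ and $((011,0),(111,0))$ both explain the bag $\{(001,0)\}$ with test input $101$.
Whatever the bag votes, it can be attacked in one of the two.
\end{example}

\textbf{The vote.}
We choose which side of each conflict to give up by solving a linear program in variables $f(Z,i)\ge0$ and $\kappa$:
\begin{align}
\min\ \kappa\quad\text{s.t.}\quad
\begin{cases}
f(Z,i)+f(Z',i)\ge1 &\text{for every conflict $\{Z,Z'\}$ of color $i$},\\
\sum_{i=1}^m f(Z,i)\le\kappa\,(v+o(Z)) &\text{for every configuration $Z$}.
\end{cases}\label{eq:lp}
\end{align}
The program is invariant under permuting the $m$ indices, so by averaging it has an invariant optimal solution $f$.
A bag votes $y$ if the observation has an explanation $Z$ with $y_m=y$ and $f(Z,m)<\frac12$.
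By the first constraint, at most one label qualifies.
If none does, the bag votes $0$.
Since $\X$ is finite, the exact certified radius of a prediction can be found by enumeration.

\section{A Precise Analysis of the Certified Radius}\label{sec:precise}

Section~\ref{sec:upper} bounds the certified error of BagCover, and Section~\ref{sec:lower} gives the matching lower bound.
All proofs are in Appendix~\ref{sec:proofs}.

\subsection{The Certified Error of BagCover}\label{sec:upper}

\begin{theorem}[Upper Bound]\label{thm:upper}
There is an absolute constant $C$ such that, in settings (i) and (ii) with $\Gamma\ge4s$, for all $n\ge1$, $0\le r\le n$, and $P$,
\[
\err_{n,r}(\mathrm{BagCover},P)\le C\Big(\alpha(P)+\frac vn\Big(1+\frac rL\Big)\Big).
\]
\end{theorem}

The theorem reduces to showing that the value of Eq~\ref{eq:lp} is bounded by a constant.
A solution of the dual program is the following object.
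An \emph{attack chain} is a stationary, reversible, continuous-time Markov chain $(Z_\tau)_{\tau\in\mathbb{R}}$ on configurations with two properties.
Every jump follows a conflict, and in every state the jumps of each color have total rate at most $1$.
Its \emph{speed} $\nu$ is the expected number of jumps per unit time.

\begin{theorem}[Attack Chains Are Slow]\label{thm:chain}
There is an absolute constant $C_1$ such that, in settings (i) and (ii) with $\Gamma\ge4s$, every attack chain has speed $\nu\le C_1\,(v+\E\, o(Z_0))$.
\end{theorem}

To see the idea, take $o\equiv0$ and watch the chain during $[0,T]$.
If label $j$ flips once and input $j$ moves by at most $\Gamma$, then the hypothesis fitting $Z_T$ reveals the flip when evaluated at the \emph{initial} input $j$.
Sauer's lemma limits the number of unpredictable flips revealed in this way to about $v\log(m/v)$.

Removing the logarithm takes a second idea.
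We classify each flip by the time $T$ since its index was last flipped or noticeably moved.
Flips of scale $T$ occur only at recently active indices.
Their number is at most $\nu$ times a polynomial in $T$, however large $m$ is.
Applying Sauer's lemma to these indices alone bounds the rate of such flips by roughly $(v/T)\log(\nu T/v)$.
The rates are summable over dyadic $T$, which gives $\nu=O(v\log(2+\nu/v))$ and hence $\nu=O(v)$.

\subsection{A Lower Bound for Every Defense}\label{sec:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
Consider feature flipping, or $\ell_p$ perturbations with $1\le p\le2$.
Let $1\le L\le v-2$, $n\ge1$, and $0\le r\le n$.
There are a finite input space, of the form $\{0,1\}^d$ for feature flipping, and a class of VC dimension at most $v$ with the following property.
For every defense $A$ there is a distribution $P$ with $\alpha(P)=0$ and
\[
\err_{n,r}(A,P)\ge\frac1{192}\min\Big\{1,\ \frac vn\Big(1+\frac rL\Big)\Big\}.
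\]
The dimension and the class may depend on $n,r,v,s,\Gamma,p$.
The bound also holds for randomized defenses whose coins are hidden from the attacker.
\end{theorem}

In the hard instance, each example records a vertex of a graph with large girth.
Crossing an edge moves the examples by $2s$ and flips one label, so the attacker moves them to the middle of the edge.
The graph looks like a tree at the scale of the margin, which keeps the VC dimension at most $L+2$.
We use about $v/L$ independent copies, each with probability about $r/n$.

Solving Theorems~\ref{thm:upper} and~\ref{thm:lower} for $r$ gives the optimal radius.

\begin{corollary}[Optimal Certified Radius]
Consider the perturbations of Theorem~\ref{thm:lower}, with $\Gamma\ge4s$, $L\le v-2$, $0<\varepsilon<1/192$, and $n\ge2Cv/\varepsilon$.
Certified error at most $\varepsilon$ can be guaranteed for every finite input space, every class of VC dimension at most $v$, and every $P$ with $\alpha(P)=0$ if $r\le\varepsilon nL/(2Cv)$.
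It cannot be guaranteed if $192\,\varepsilon nL/v<r\le n$.
\end{corollary}

\begin{remark}
The restriction to clean labels is necessary.
Take $v$ far-apart inputs with random labels and probability $\min\{1/v,r/(2n)\}$ each, and put the remaining mass on one more input.
Given that the test input is one of the $v$, with probability at least $\frac12$ it has at most $r$ training copies.
An attacker who can flip labels then sets all of these to $0$.
This forces error $\Omega(\min\{1,vr/n\})$ at every margin.
\end{remark}

\section{An Oracle-Efficient Defense with a Closed-Form Certified Radius}\label{sec:efficient}

Eq~\ref{eq:lp} has exponential size.
We now give a defense, BagGap, that accesses $\HH$ only through training.
It works in any metric and gains the factor $\Gamma/s$.

\textbf{The oracle.}
For a list $S$ of examples, define the ramp loss and its optimal value by
\[
\loss_h(x,y)=\max\Big\{0,\ 1-\frac{\dist(x,\,h^{-1}(1-y))}{\Gamma}\Big\},\qquad
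\Phi(S)=\min_{h\in\HH}\sum_{(x,y)\in S}\loss_h(x,y),
\]
where the distance to the empty set is infinite.
A small edit can change the minimizer completely, but it changes the minimum by at most $s/\Gamma$.
BagGap therefore uses only the values $\Phi(S)$.

\textbf{The score.}
Split $D$ by position into $B$ disjoint bags of size $k=\lfloor n/B\rfloor\ge3$, and let $J=\lfloor(k+1)/4\rfloor$.
Let $D_b^{j}$ be bag $b$ with its first $j$ labels flipped.
Writing $+$ for appending an example, define
\[
\score(D,x)=\frac1{BJ}\sum_{b=1}^B\sum_{j=0}^{J-1}\Big(\Phi\big(D_b^j+(x,0)\big)-\Phi\big(D_b^j+(x,1)\big)\Big).
\]
BagGap predicts $1$ if the score is positive and $0$ otherwise.
This takes $2BJ\le n$ evaluations of $\Phi$.
Without the flipped labels, both choices for the test label could have loss zero.
With them, the expected score telescopes and is nearly maximal.

\begin{theorem}[Certificate and Accuracy of BagGap]\label{thm:gap}
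Let $\X$ be any finite metric space and let $n\ge3B$.

\textbf{Soundness:} For every $D$ and $x$, no backdoor attack of radius $r$ changes the prediction if
\begin{align}
r<B\Big(\frac{\Gamma}{2s}\,|\score(D,x)|-1\Big). \label{eq:cert}
\end{align}

\textbf{Effectiveness:} Let $\Gamma\ge8s$, $B=\max\{1,\lceil8rs/\Gamma\rceil\}$, and $\delta=vB/n$.
For every $P$, the prediction is correct and Eq~\ref{eq:cert} holds, except with probability at most $14\,\big(\alpha(P)+\delta\ln(e+e/\delta)\big)$.
\end{theorem}

For feature flipping, this matches Theorem~\ref{thm:lower} up to the logarithm.

\begin{example}
Let $n=60{,}000$, $B=600$, $s=1$, and $\Gamma=16$.
A score of $0.9$ certifies every $r<3720$.
Counting votes over $600$ disjoint bags certifies at most $r=300$, even when the vote is unanimous.
\end{example}

\textbf{Practical perspective.}
The proof uses only that the loss is $(1/\Gamma)$-Lipschitz in $x$ and satisfies $\one_{h(x)\ne y}\le\loss_h(x,y)\le1$.
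Any such loss can be used, with $\alpha(P)$ replaced by $\min_h\E\,\loss_h(x,y)$.
The clipped hinge loss of a Lipschitz network is an example.

\section{Conclusion, Limitations, and Future Work}

We determined, up to constant factors, the worst-case certified error against bounded clean-label backdoor attacks when $\Gamma\ge4s$ and $L\le v-2$.
Several limitations remain.
First, BagCover is not efficient, and our constant $C$ is very large.
Second, BagGap has small constants, but its certificate relies on the oracle returning optimal values, which heuristic training does not guarantee.
We have not evaluated it empirically, and we do not know an oracle-efficient defense with the quadratic gain for $\ell_2$.
Third, our lower bound uses a number of features that grows with $n$.
Particular classes, or a fixed number of features, may allow larger radii.

\begin{thebibliography}{99}\small
\bibitem{ags} G.~Arzhantseva, E.~Guentner, J.~\v{S}pakula. Coarse non-amenability and coarse embeddings. \emph{Geom. Funct. Anal.}, 2012.
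\bibitem{ashtiani} H.~Ashtiani, V.~Pathak, R.~Urner. Adversarially robust learning with tolerance. \emph{ALT}, 2023.
\bibitem{ball} K.~Ball. Markov chains, Riesz transforms and Lipschitz maps. \emph{Geom. Funct. Anal.}, 1992.
\bibitem{blum} A.~Blum, S.~Hanneke, J.~Qian, H.~Shao. Robust learning under clean-label attack. \emph{COLT}, 2021.
\bibitem{cbs} N.~Cesa-Bianchi, O.~Shamir. Efficient online learning via randomized rounding. \emph{NeurIPS}, 2011.
\bibitem{chornomaz} B.~Chornomaz, Y.~Koren, S.~Moran, T.~Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv:2506.03075, 2025.
\bibitem{dg} C.~Daskalakis, N.~Golowich. Is efficient PAC learning possible with an oracle that responds ``yes'' or ``no''? \emph{COLT}, 2024.
\bibitem{es} P.~Erd\H{o}s, H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Univ. Halle}, 1963.
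\bibitem{gao} J.~Gao, A.~Karbasi, M.~Mahmoody. Learning and certification under instance-targeted poisoning. \emph{UAI}, 2021.
\bibitem{hanneke22} S.~Hanneke, A.~Karbasi, M.~Mahmoody, I.~Mehalel, S.~Moran. On optimal learning under targeted data poisoning. \emph{NeurIPS}, 2022.
\bibitem{hanneke26} S.~Hanneke, A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
\bibitem{hlw} D.~Haussler, N.~Littlestone, M.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.}, 1994.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{jia} J.~Jia, X.~Cao, N.~Z.~Gong. Intrinsic certified robustness of bagging against data poisoning attacks. \emph{AAAI}, 2021.
\bibitem{dpa} A.~Levine, S.~Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. \emph{ICLR}, 2021.
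\bibitem{lz} T.~Lyons, W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 1988.
\bibitem{montasser26} O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
\bibitem{mhs} O.~Montasser, S.~Hanneke, N.~Srebro. Adversarially robust learning: A generic minimax optimal learner and characterization. \emph{NeurIPS}, 2022.
\bibitem{npss} A.~Naor, Y.~Peres, O.~Schramm, S.~Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.}, 2006.
\bibitem{ostrovskii} M.~Ostrovskii. Low-distortion embeddings of graphs with large girth. \emph{J. Funct. Anal.}, 2012.
\bibitem{rss} A.~Rakhlin, O.~Shamir, K.~Sridharan. Relax and randomize: From value to algorithms. \emph{NeurIPS}, 2012.
\bibitem{rose} E.~Rose, A.~Oprea. A certified robustness framework for backdoor poisoning attacks using $f$-divergences. arXiv:2610.34934, 2026.
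\bibitem{saxena} A.~Saxena, J.~Schuchardt, Y.~Scholten, S.~G\"unnemann. Provable robustness against backdoor attacks via the primal-dual perspective on differential privacy. arXiv:2605.21780, 2026.
\bibitem{schoenberg} I.~J.~Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 1938.
\bibitem{wang} Y.~Wang, P.~Mianjy, R.~Arora. Robust learning for data poisoning attacks. \emph{ICML}, 2021.
\bibitem{rab} M.~Weber, X.~Xu, B.~Karla\v{s}, C.~Zhang, B.~Li. RAB: Provable robustness against backdoor attacks. \emph{IEEE S\&P}, 2023.
\bibitem{bagflip} Y.~Zhang, A.~Albarghouthi, L.~D'Antoni. BagFlip: A certified defense against data poisoning. \emph{NeurIPS}, 2022.
\bibitem{pecan} Y.~Zhang, A.~Albarghouthi, L.~D'Antoni. PECAN: A deterministic certified defense against backdoor attacks. arXiv:2301.11824, 2023.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

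We use two standard facts.
By Sauer's lemma, $\HH$ induces at most $(e+eN/v)^v$ labelings on any list of $N\ge0$ inputs.
By Jensen's inequality, if $\E e^{Y_i}\le1$ for $i=1,\dots,M$, then $\E\max_iY_i\le\ln M$.

We also need a known maximal form of Markov type~\cite{lz,npss}, whose proof we include.

\begin{lemma}\label{lem:move}
Let $(Z_\tau)$ be a stationary reversible continuous-time Markov chain on a finite set, and let $\phi$ map its states to $\X$.
Let $\mathcal{E}$ be the expected sum of $\dist(\phi(Z_{\tau-}),\phi(Z_\tau))^p$ over the jumps in one unit of time.
In settings (i) and (ii), for all $T,\lambda>0$,
\[
\Pr\Big(\sup_{0\le\tau\le T}\dist(\phi(Z_\tau),\phi(Z_0))>\lambda\Big)\le 7T\mathcal{E}/\lambda^p.
\]
\end{lemma}

\begin{proof}
In setting (i), use the triangle inequality and Markov's inequality.

In setting (ii), Schoenberg's theorem~\cite{schoenberg} says that the metric $\|x-x'\|_p^{p/2}$ embeds isometrically in Hilbert space.
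Let $\psi$ be $\phi$ followed by this embedding, and let $\mathcal{L}$ be the generator of the chain.
Then $M_\tau=\psi(Z_\tau)-\psi(Z_0)-\int_0^\tau\mathcal{L}\psi(Z_u)\,du$ is a martingale with $\E\|M_T\|^2=T\mathcal{E}$.
Let $M'$ be the same martingale for the reversed chain $(Z_{T-\tau})$, which has the same generator.
Away from jump times,
\[
2\big(\psi(Z_\tau)-\psi(Z_0)\big)=M_\tau-M'_T+M'_{T-\tau}.
\]
Doob's inequality gives $\E\sup_\tau\|\psi(Z_\tau)-\psi(Z_0)\|^2\le(\frac{2+1+2}2)^2\,T\mathcal{E}\le7T\mathcal{E}$.
Now apply Markov's inequality.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:chain}.}
\begin{proof}
Take right-continuous paths, and write $(x_j(\tau),y_j(\tau))$ for entry $j$ of $Z_\tau$.
Let $\bar o=\E\,o(Z_0)$.
A fixed time is almost surely not a jump time, which we use without further comment.

Call index $j$ \emph{$\lambda$-active} on an interval $[\tau_1,\tau_2]$ if the interval contains a jump of color $j$, or a time $\tau$ with $\dist(x_j(\tau),x_j(\tau_2))>\lambda$.
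Apply Lemma~\ref{lem:move} to each input of the reversed chain and sum over $j$ using Eq~\ref{eq:conflict}.
For an interval of length $T$ and $\lambda\le\Gamma$, this gives
\begin{align}
\sum_j\Pr(j\text{ is $\lambda$-active})\le T\nu+84\,T\nu\,(\Gamma/\lambda)^p\le85\,T\nu\,(\Gamma/\lambda)^2. \label{eq:active}
\end{align}

\emph{Step 1: Orienting the jumps.}
For the chain started at $Z$, let $R_j$ be the first time at which a jump of color $j$ occurs or input $j$ is farther than $\Gamma/4$ from its starting position.
Suppose $Z$ has positive stationary probability and color $j$ has positive rate at $Z$.
Then $Z$ is recurrent, so $R_j$ is almost surely finite.
It is a jump time, so its law has no atoms.
We can therefore fix $Q(Z,j)\in(0,\infty)$ with
\begin{align}
\Pr\big(R_j\le Q(Z,j)\mid Z_0=Z\big)=\tfrac1{10}. \label{eq:quantile}
\end{align}
For all other pairs, set $Q(Z,j)=0$.

Call a jump of color $j$ from $Z$ to $Z'$ \emph{good} if $Q(Z,j)\le Q(Z',j)$.
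Let $g_j(Z)\le1$ be the total rate of good jumps of color $j$ from $Z$.
Every conflict is good in at least one direction, so reversibility gives $\sum_j\E\,g_j(Z_0)\ge\nu/2$.

Let $F_j$ be the event that $j$ is $\frac\Gamma4$-active on $[-Q(Z_0,j),0]$.
By reversibility and Eq~\ref{eq:quantile}, $\Pr(F_j\mid Z_0)=\frac1{10}$ whenever $g_j(Z_0)>0$.
Hence
\begin{align}
\sum_j\E\big[g_j(Z_0)\one_{F_j}\big]\ge\nu/20. \label{eq:mass}
\end{align}

\emph{Step 2: Splitting by time scale.}
For integers $a\ge0$, let $T_a=2^{a-18}$ and $\lambda_a=2^{-a}\Gamma/16$.
Let $E_a(j,\tau)$ be the event that
\begin{itemize}
\item $Q(Z_\tau,j)\ge T_a$,
\item $j$ is not $\frac\Gamma4$-active on $[\tau-T_a,\tau]$, and
\item $j$ is $\lambda_a$-active on $[\tau-2T_a,\tau-T_a]$.
\end{itemize}
By stationarity, $\nu_a=\sum_j\E[g_j(Z_\tau)\one_{E_a(j,\tau)}]$ does not depend on $\tau$.

Suppose $F_j$ holds and $j$ is not $\frac\Gamma8$-active on $[-T_0,0]$.
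We claim that some $E_a(j,0)$ holds.
Consider any $a$ such that, for all $b<a$, index $j$ is not $\lambda_b$-active on $[-2T_b,-T_b]$.
Since $\frac\Gamma8+\sum_{b}\lambda_b\le\frac\Gamma4$, index $j$ is not $\frac\Gamma4$-active on $[-T_a,0]$.
Because $F_j$ holds, this forces $T_a<Q(Z_0,j)$.
So there is a largest such $a$, and it satisfies all three conditions.

By Eq~\ref{eq:active} and $g_j\le1$, the indices that are $\frac\Gamma8$-active on $[-T_0,0]$ contribute at most $85\cdot64\cdot2^{-18}\nu\le\nu/40$ to Eq~\ref{eq:mass}.
Therefore
\begin{align}
\nu\le40\sum_{a\ge0}\nu_a. \label{eq:scales}
\end{align}

\emph{Step 3: Counting the jumps of one scale.}
Fix $a$ and put $T=T_a$.
Let $W$ be the set of indices that are $\frac{\lambda_a}2$-active on $[-2T,0]$.
It is determined by the path up to time $0$, and Eq~\ref{eq:active} gives
\begin{align}
\E|W|\le85\cdot2T\nu\,(32\cdot2^a)^2\le8^a\nu. \label{eq:W}
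\end{align}
For $\tau\in(0,T]$, let $\chi_j(\tau)$ be the indicator that all of the following hold: $j\in W$; no jump of color $j$ occurs in $(0,\tau)$; $\dist(x_j(\tau-),x_j(0))\le\Gamma/4$; and $Q(Z_{\tau-},j)\ge T$.
This process is predictable.
Let $N_j\in\{0,1\}$ count the good jumps of color $j$ at times $\tau\in(0,T]$ with $\chi_j(\tau)=1$.
Its compensator is $\Lambda_j=\int_0^T\chi_j(\tau)g_j(Z_\tau)\,d\tau$.
Put
\[
\mu=\sum_j\E N_j=\sum_j\E\Lambda_j.
\]

For $\tau\in(0,T]$, the event $E_a(j,\tau)$ almost surely implies $\chi_j(\tau)=1$.
Indeed, $[0,\tau]\subseteq[\tau-T,\tau]$ gives the two middle conditions.
Also $[\tau-2T,\tau-T]\subseteq[-2T,0]$, so $j\in W$ by the triangle inequality.
Thus
\begin{align}
\mu\ge T\nu_a. \label{eq:mu}
\end{align}
Given the path up to any time $\tau$, the remaining part of $\Lambda_j$ has the same expectation as the remaining part of $N_j$, which is at most $1$.
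Writing $\Lambda_j^2$ as twice an integral over ordered pairs of times, we get
\begin{align}
\E\Lambda_j^2\le2\,\E\Lambda_j. \label{eq:second}
\end{align}

\emph{Step 4: The final hypothesis reveals these jumps.}
Let $h\in\HH$ attain $o(Z_T)$, and let $O$ be the set of indices of $Z_T$ at which $h$ does not have margin $\Gamma$.
Then $\E|O|=\bar o$.
Define
\[
U=\{j\in W:\ h(x_j(0))\ne y_j(0)\}.
\]

Suppose a jump at time $\tau$ is counted by $N_j$.
It is good, so $Q(Z_\tau,j)\ge T$.
By the strong Markov property and Eq~\ref{eq:quantile}, the time $R_j$ restarted at $\tau$ exceeds $T$ with probability at least $\frac9{10}$.
In that case $y_j(T)\ne y_j(0)$ and
\[
\dist(x_j(T),x_j(0))\le\tfrac\Gamma4+2s+\tfrac\Gamma4\le\Gamma,
\]
so $j\in U\cup O$.
Since $N_j\le1$,
\begin{align}
\E\sum_{j\in U}N_j\ge\tfrac9{10}\mu-\bar o. \label{eq:N}
\end{align}

Now fix a time $\tau$ and condition on a path up to $\tau$ with $\chi_j(\tau)=1$.
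Almost surely there is no jump at $\tau$, so $y_j(\tau)=y_j(0)$ and $Q(Z_\tau,j)\ge T$.
Again the restarted $R_j$ exceeds $T$ with probability at least $\frac9{10}$.
In that case $y_j(T)=y_j(0)$ and $\dist(x_j(T),x_j(0))\le\Gamma/2$, so $j\notin U\setminus O$.
Integrating over $\tau$ gives $\E\sum_{j\in U\setminus O}\Lambda_j\le\mu/10$.
Also $\Lambda_j\le\Lambda_j^2/20+5$, so Eq~\ref{eq:second} gives $\E\sum_{j\in O}\Lambda_j\le\mu/10+5\bar o$.
Hence
\begin{align}
\E\sum_{j\in U}\Lambda_j\le\tfrac15\mu+5\bar o. \label{eq:Lambda}
\end{align}

\emph{Step 5: Applying Sauer's lemma.}
Condition on the path up to time $0$.
Then $U$ lies in a fixed family of at most $(e+e|W|/v)^v$ subsets of $W$.
For a fixed subset $V$, the sum $\sum_{j\in V}N_j$ is the final value of a counting process with unit jumps and compensator $\sum_{j\in V}\Lambda_j$.
Its exponential martingale shows that $\exp\big(\sum_{j\in V}(N_j-(e-1)\Lambda_j)\big)$ has conditional mean $1$.
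Since $e-1<2$, the two standard facts give
\[
\E\sum_{j\in U}(N_j-2\Lambda_j)\le\E\big[v\ln(e+e|W|/v)\big]\le v\big(1+3a+\ln(1+\nu/v)\big),
\]
where the last step uses concavity and Eq~\ref{eq:W}.
By Eq~\ref{eq:N} and Eq~\ref{eq:Lambda}, the left side is at least $\mu/2-11\bar o$.
With Eq~\ref{eq:mu}, we obtain
\[
\nu_a\le2^{19-a}\Big(11\bar o+v\big(1+3a+\ln(1+\nu/v)\big)\Big).
\]
Summing in Eq~\ref{eq:scales} yields
\[
\nu\le40\cdot2^{19}\big(22\bar o+8v+2v\ln(1+\nu/v)\big).
\]
Finally, $c\ln(1+u)\le u/2+c\ln(2c)$ for $c\ge1$ and $u\ge0$.
Taking $c=80\cdot2^{19}$ and $u=\nu/v$ gives $\nu\le C_1(v+\bar o)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
\begin{proof}
The dual of Eq~\ref{eq:lp} has a weight $w_e\ge0$ for each conflict $e$ and a weight $\pi(Z)\ge0$ for each configuration.
It maximizes $\sum_ew_e$ subject to
\[
\sum_Z\pi(Z)(v+o(Z))=1,\qquad \sum_{e\ni Z,\ e\text{ of color }i}w_e\le\pi(Z)\quad\text{for all }Z,i.
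\]
Rescale an optimal pair $(w,\pi)$ so that $\pi$ is a probability distribution.
The optimal value is then $\kappa=\sum_ew_e/(v+\E_\pi o)$.
The rates $w_{\{Z,Z'\}}/\pi(Z)$ define an attack chain on the support of $\pi$, with stationary law $\pi$ and speed $2\sum_ew_e$.
Theorem~\ref{thm:chain} gives $\kappa\le C_1/2$.

A clean bag and the test example form a configuration $Z\sim P^m$.
Call the bag \emph{bad} if $f(Z,m)\ge\frac12$.
Since $f$ is invariant under permutations and $\E\,o(Z)\le m\,\alpha(P)$,
\[
\Pr(\text{the bag is bad})\le2\,\E f(Z,m)=\frac2m\,\E\sum_if(Z,i)\le C_1\Big(\alpha(P)+\frac vm\Big).
\]
A bag that is not bad votes correctly whenever at most $\lfloor L\rfloor$ of its examples are poisoned, because $Z$ then explains the observation.

An attack of radius $r$ exceeds this limit in at most $(B-1)/4$ bags.
A wrong majority needs $(B+1)/2$ wrong votes, so more than $B/4$ bags must be bad.
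By Markov's inequality, this has probability at most $4C_1(\alpha(P)+v/m)$.
Since $m>n/B$ and $B\le1+4r/L$, the theorem holds with $C=16C_1$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
\begin{proof}
Let $\delta=\frac vn(1+\frac rL)$.

Suppose first that $r<L$, where the classical argument suffices.
Take $v+1$ inputs at pairwise distance greater than $2\Gamma$.
Let the hypotheses take arbitrary constant values on the $\Gamma$-balls of the first $v$ inputs, and the value $0$ elsewhere.
Give each of these $v$ inputs a uniformly random label and probability $\min\{1/v,1/(2n)\}$, and give the remaining mass to the last input.
Each of the $v$ inputs is absent from the training set with probability at least $\frac12$.
So the average error is at least $\frac14\min\{1,v/(2n)\}\ge\frac1{16}\min\{1,\delta\}$.

From now on let $r\ge L$, $t=\lfloor L\rfloor$, $M=2n$, and $q=\lfloor v/(t+2)\rfloor$.
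Since $t+2\le v$, we have $q\ge v/(2(t+2))\ge v/(6L)$.

\emph{Worlds.}
Finite regular graphs of any degree $M\ge2$ and arbitrarily large girth exist~\cite{es}.
Taking a bipartite double cover and applying K\H{o}nig's theorem, we get an $M$-regular graph $G$ of girth greater than $4t+1$ whose edges are properly colored with $1,\dots,M$.
Fix a vertex $u_0$.
A \emph{world} is a set $\sigma$ of edges of $G$ whose set of odd-degree vertices is $\{u_0\}\triangle\{u\}$ for some vertex $u$.
We call this vertex $\tip(\sigma)$.

Let $\sigma^i$ be the world obtained by toggling the edge of color $i$ at $\tip(\sigma)$.
Let $b_i(\sigma)$ be the parity of the number of edges of color $i$ in $\sigma$.
The map $\sigma\mapsto\sigma^i$ is an involution that changes $b_i$ and no other $b_{i'}$.
Join each $\sigma$ to every $\sigma^i$, and let $\rho$ be the distance in the resulting graph of worlds.
This graph has two properties.
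\begin{itemize}
\item[(a)] Its girth exceeds $4t+1$. Indeed, the tips along a cycle form a closed non-backtracking walk in $G$.
\item[(b)] If $|\sigma\triangle\sigma'|\le t$, then $\rho(\sigma,\sigma')\le t$. Indeed, $\sigma\triangle\sigma'$ is a forest with odd-degree vertices $\{\tip(\sigma)\}\triangle\{\tip(\sigma')\}$. So it is empty or a path between the tips, and its edges can be toggled in order.
\end{itemize}

\emph{Inputs.}
Each edge of $G$ gets a \emph{slot} with three states: off, middle, and on.
For feature flipping these are the strings $0^{2s}$, $1^s0^s$, $1^{2s}$.
For $\ell_p$ they are the numbers $0$, $s$, $2s$.
Further coordinates hold a \emph{tag}.
There is one tag for each pair $(a,i)$ with $1\le a\le q$ and $1\le i\le M$, and one dummy tag, all at pairwise distance greater than $2\Gamma$.
For feature flipping, $\X$ is the whole cube on these coordinates.
For $\ell_p$, it is the set of all combinations of a tag and slot states.
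Let $x(a,i,\sigma)$ have tag $(a,i)$, with the slots of $\sigma$ on and the others off.

\emph{Hypotheses.}
If $z\in\X$ is within $\Gamma$ of some $x(a,i,\sigma)$, then $(a,i)$ is unique.
We call it the \emph{type} of $z$ and fix one such world as $u(z)$.
For worlds $\sigma_1,\dots,\sigma_q$, define
\[
h_{\sigma_1,\dots,\sigma_q}(z)=
\begin{cases}
b_i(\sigma_a)&\text{if $z$ has type $(a,i)$ and }\rho(\sigma_a,u(z))\le t,\\
0&\text{otherwise.}
\end{cases}
\]
This hypothesis has margin $\Gamma$ at $(x(a,i,\sigma_a),b_i(\sigma_a))$.
Indeed, if $z$ is within $\Gamma$ of this input, then $2s\,|\sigma_a\triangle u(z)|^{1/p}\le2\Gamma$.
So $|\sigma_a\triangle u(z)|\le t$, and (b) applies.
The hypothesis also has margin $\Gamma$ at any input with the dummy tag and label $0$.

\emph{VC dimension.}
Inputs without a type are always labeled $0$.
Consider shattered inputs $z_1,\dots,z_V$ of types $(a,i_1),\dots,(a,i_V)$ with the same $a$, where $V\ge3$.
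Write $u_l=u(z_l)$.
Some world $\sigma_*$ labels all of them $1$, so every $u_l$ is within $t$ of $\sigma_*$.
By (a), the ball of radius $2t$ around $\sigma_*$ induces a tree.
This tree contains every path of length at most $t$ that starts at some $u_l$.

Renumber so that $u_1,u_2$ are a farthest pair among the $u_l$ in the tree.
By the four-point condition for trees, the tree distance from any vertex to $u_l$ is at most the larger of its distances to $u_1$ and $u_2$.
So a world $\sigma$ that labels $z_1$ and $z_2$ with $1$ is within $t$ of every $u_l$, and it labels $z_l$ with $b_{i_l}(\sigma)$.

Such worlds shatter $z_3,\dots,z_V$.
Therefore $i_3,\dots,i_V$ are distinct, and some world within $t$ of $u_1$ differs from $u_1$ in all of $b_{i_3},\dots,b_{i_V}$.
Each step changes one parity, so $V\le t+2$.
Summing over $a$, the class has VC dimension at most $q(t+2)\le v$.

\emph{The attack.}
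Draw $\sigma_1,\dots,\sigma_q$ independently and uniformly, and let $\beta=\min\{1/q,r/(2n)\}$.
The distribution $P$ gives mass $\beta/M$ to each example $(x(a,i,\sigma_a),b_i(\sigma_a))$.
The remaining mass goes to a fixed dummy input with label $0$.
Then $\alpha(P)=0$.

Consider the event that the test example has some tag $(a,i)$, at most $r$ training examples have a tag of the form $(a,\cdot)$, and none has the tag $(a,i)$.
By Markov's inequality, its probability is at least
\[
q\beta\Big(1-\frac{n\beta}{r}-\frac{n\beta}M\Big)\ge\frac{q\beta}4.
\]
The tags are independent of the worlds, so we may condition on tags for which this event holds.

The attacker takes the edge of color $i$ at $\tip(\sigma_a)$.
It sets that slot to the middle state in the test input and in all training inputs with tags $(a,\cdot)$.
This moves each of them by $s$.
Replacing $\sigma_a$ by $\sigma_a^i$ leaves the attacked dataset and test input unchanged, but it flips the test label.
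The two worlds are equally likely, so any defense errs with conditional probability $\frac12$.
The average error is at least
\[
\frac{q\beta}8\ge\frac18\min\Big\{1,\frac{vr}{12Ln}\Big\}\ge\frac1{192}\min\{1,\delta\},
\]
where we used $\delta\le2vr/(Ln)$.
Some choice of worlds attains at least this average.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:gap}.}
\begin{proof}
\emph{Soundness.}
Each $\loss_h(\cdot,y)$ is $(1/\Gamma)$-Lipschitz, so moving one input by at most $s$ changes any value of $\Phi$ by at most $s/\Gamma$.
A training example lies in at most one bag, so moving it changes the score by at most $2s/(\Gamma B)$.
Moving the test input changes the score by at most $2s/\Gamma$.
The total change is at most $\frac{2s}\Gamma(1+\frac rB)$, which is less than $|\score(D,x)|$ under Eq~\ref{eq:cert}.

\emph{Effectiveness.}
Let $Y=(2y-1)\,\score(D,x)$.
Appending an example increases $\Phi$ by an amount in $[0,1]$, so $Y\le1$.
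Our parameters give $\frac{2s}\Gamma(1+\frac rB)\le\frac12$.
Thus $Y>\frac12$ implies a correct prediction satisfying Eq~\ref{eq:cert}.
By Markov's inequality, the failure probability is at most $2\,\E(1-Y)$.

Let $m=k+1$.
Let $\varphi_j$ be the expected value of $\Phi$ on $m$ independent examples from $P$, of which $j$ have their labels flipped.
Since $\Phi$ ignores the order of the examples,
\[
\E\,\Phi\big(D_b^j+(x,1-y)\big)=\varphi_{j+1},\qquad \E\,\Phi\big(D_b^j+(x,y)\big)=\varphi_j.
\]
The sum over $j$ telescopes, giving $\E Y=(\varphi_J-\varphi_0)/J$.
The hypothesis attaining $\alpha(P)$ shows that $\varphi_0\le m\,\alpha(P)$.

To bound $\varphi_J$, draw $m$ examples and flip the labels in a uniformly random set $F$ of $J$ indices.
Let $U_h$ be the set of indices at which $h$ disagrees with the original label.
The ramp loss dominates the zero-one loss, so
\[
\Phi\ge J-\max_{h\in\HH}\big(|U_h\cap F|-|U_h\setminus F|\big).
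\]
Condition on the examples.
The expectation of a convex function of a sum is no larger under sampling without replacement than with replacement~\cite[Theorem~4]{hoeffding}.
Since $J/m\le\frac14$, every fixed set $U$ therefore satisfies
\[
\E\exp\big(|U\cap F|-|U\setminus F|\big)\le\Big(\frac e4+\frac3{4e}\Big)^{|U|}\le1.
\]
The two standard facts give $\varphi_J\ge J-v\ln(e+em/v)$.
As $m\ge4$, we have $J\ge m/7$, and so
\[
\E(1-Y)\le7\Big(\alpha(P)+\frac vm\ln\Big(e+\frac{em}v\Big)\Big).
\]
The claim follows because $v/m\le\delta$ and $u\mapsto u\ln(e+e/u)$ is increasing.
\end{proof}

\end{document}
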